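\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\LG}{\mathcal{L}_G}
\newcommand{\id}{\hat{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\title{Quasi-factorization of Subalgebra-Relative Entropy\\ from Joint Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
LaRacuente's quasi-factorization theorem generalizes strong subadditivity to noncommuting conditional expectations in finite dimensions. It applies when an average of their compositions is close, in completely positive order, to a channel that absorbs them all. Earlier proofs compare relative entropy with weighted Hilbert space norms through an integral formula. We replace that analysis with joint convexity and a telescoping sum. This gives the theorem under its original hypotheses, including auxiliary systems, with a larger constant whenever the original constant is positive. As an application, we recover the entropy decay estimate for finite, connected, regular graphs.
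\end{abstract}

\section{Introduction}
An entropy inequality can establish exponential decay only if it stays informative near equilibrium, where every relative entropy involved is small. Its errors must therefore be multiplicative. The model case is strong subadditivity \cite{LR}, which has no error at all. In Petz's formulation \cite{Petz}, commuting trace-preserving conditional expectations $\E_1,\E_2$ satisfy
\[
D(\rho\|\E_1(\rho))+D(\rho\|\E_2(\rho))\geq D(\rho\|\E(\rho))
\]
for every density $\rho$, where $\E$ projects onto the intersection of their ranges. Without commutation, one asks for the same inequality with a positive constant on the right. This property is called \emph{quasi-factorization} or \emph{approximate tensorization}. It is called \emph{complete} if the constant survives extension by any auxiliary system.

Cesi \cite{Cesi} proved quasi-factorization classically. Bardet, Capel and Rouz\'e \cite{BCR} obtained quantum versions, in general with an additive error. Gao and Rouz\'e \cite{GR} proved a complete, multiplicative version with a constant depending on a subalgebra index. LaRacuente \cite[Theorem I.4]{L} then treated any finite number of conditional expectations, with a constant that tends to one in the commuting limit. That theorem is our subject. Later developments are surveyed in \cite{LC}, and \cite{GW} derives quasi-factorization from a different hypothesis, entropy contraction of an averaged channel.

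The proof in \cite{L} has two steps. The first uses data processing and convexity to bound a sum of subalgebra-relative entropies below by $D(\rho\|\omega)$, where $\omega$ is a perturbation of $\sigma=\E(\rho)$. The second and harder step compares $D(\rho\|\omega)$ with $D(\rho\|\sigma)$. The shortest earlier treatment of this step that we know is by Gao, Junge, LaRacuente and Li \cite[Lemma 2.4]{GJLL}, who consider the case $c=2$ in the notation below. Both \cite{L} and \cite{GJLL} use the Bogoliubov--Kubo--Mori norms, following \cite{GR}. They need four facts about these norms: the triangle inequality, monotonicity in the weighting density, a formula for relative entropy as an integral of squared norms, and a lower bound on relative entropy by a single squared norm when one density is dominated by a multiple of the other.

We show that the second step follows from joint convexity, with none of these four facts. The resulting proof of quasi-factorization contains no derivatives, integrals or weighted norms.

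\subsection{Primary Contributions}
All algebras and auxiliary systems are finite-dimensional. A channel is a completely positive, trace-preserving map, and $\Phi\leq_{cp}\Psi$ means that $\Psi-\Phi$ is completely positive. We set $D(\rho\|\sigma)=\tr\rho(\ln\rho-\ln\sigma)$ if $\supp\rho\subseteq\supp\sigma$, and $D(\rho\|\sigma)=\infty$ otherwise, with $0\cdot\infty=0$. We use the standard facts that $D$ is nonnegative, lower semicontinuous and jointly convex on pairs of densities \cite{Lin74}, and that $D(\Phi(\rho)\|\Phi(\sigma))\leq D(\rho\|\sigma)$ for every channel $\Phi$ (data processing \cite{Lin75}). Throughout, $\zeta\in(0,1)$, $c\geq1$, and
\[
M:=1+\zeta(c-1),\qquad q:=\frac{1-\zeta}{M}\in(0,1),\qquad \beta:=\max\{0,\,q-2\zeta\}.
\]
The constant in \cite{L} is
\begin{equation}\label{eq:old}
\beta_{c,\zeta}:=\frac{1-2\zeta(1+\zeta)g-4\zeta-\zeta^2}{(1+\zeta)M},
\qquad g:=\frac{(c-1)^2}{c\ln c-c+1},
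\end{equation}
where $g=2$ at $c=1$. Our new ingredient is the following comparison.

\begin{theorem}[Relative Entropy Comparison]\label{thm:compare}
Let $\rho,\sigma,\eta$ be densities with $\eta\leq c\sigma$, and let $\omega=(1-\zeta)\sigma+\zeta\eta$. For every integer $N\geq1$,
\begin{equation}\label{eq:N}
D(\rho\|\sigma)\leq\Big(1+\frac1N\Big)D(\rho\|\omega)+\frac{\zeta}{N}\sum_{j=1}^Nq^{-j}\,D(\eta\|\sigma).
\end{equation}
Consequently,
\begin{equation}\label{eq:compare}
q\,D(\rho\|\sigma)\leq D(\rho\|\omega)+2\zeta\,D(\eta\|\sigma).
\end{equation}
\end{theorem}

Together with LaRacuente's first step, it yields \cite[Theorem I.4]{L} with $\beta$ in place of $\beta_{c,\zeta}$.

\begin{theorem}[Quasi-factorization]\label{thm:qf}
Let $\E_{1*},\dots,\E_{J*}$ be the preduals of conditional expectations from a finite-dimensional von Neumann algebra $\M$ onto subalgebras. The expectations need not preserve the trace. Let $\E$ be a channel with $\E\E_{j*}=\E_{j*}\E=\E$ for all $j$.

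For a finite, possibly empty sequence $s=(j_1,\dots,j_m)$, let $\E^s=\E_{j_1*}\cdots\E_{j_m*}$, and let $k_{s,j}$ be at least the number of occurrences of $j$ in $s$. Suppose that a probability measure $\mu$ on such sequences satisfies
\begin{equation}\label{eq:cp}
(1-\zeta)\E\leq_{cp}\sum_s\mu(s)\E^s\leq_{cp}(1+\zeta(c-1))\E .
\end{equation}
Then $\E^2=\E$, and every density $\rho$ satisfies
\begin{equation}\label{eq:qf}
\sum_s\mu(s)\sum_jk_{s,j}\,D(\rho\|\E_{j*}(\rho))\geq\beta\,D(\rho\|\E(\rho)).
\end{equation}
The same holds when all maps are extended by the identity on an auxiliary system. Moreover $\beta\geq\beta_{c,\zeta}$, with strict inequality whenever $\beta_{c,\zeta}>0$.
\end{theorem}

Since $\beta\geq1-(c+2)\zeta$, the constant tends to one as $\zeta\to0$ with $c$ fixed.

Section \ref{sec:compare} proves Theorem \ref{thm:compare}, and Section \ref{sec:combine} proves Theorem \ref{thm:qf}. Those two sections contain the whole argument. Section \ref{sec:graphs} deduces the graph estimate of \cite[Theorem I.8]{L}. Our proof bypasses the triangle-like inequalities of \cite[Theorem I.3]{L}, but Appendix \ref{sec:app} recovers both with their original constants.

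\section{Multiplicative Comparison by Joint Convexity}\label{sec:compare}
The difference $D(\rho\|\sigma)-D(\rho\|\omega)$ is linear in $\rho$, so we may estimate it after mixing $\rho$ with $\omega$. The mixture then has a positive part in common with $\sigma$, and this part costs nothing when we apply joint convexity. The linearity is a form of Donald's identity \cite{Donald}. Matching convex decompositions by means of an auxiliary positive operator is in the spirit of the continuity arguments of Alicki--Fannes and Winter \cite{AF,Winter}.

\begin{proof}[Proof of Theorem \ref{thm:compare}]
Since $(1-\zeta)\sigma\leq\omega\leq M\sigma$, the densities $\sigma$ and $\omega$ have the same support. If it does not contain $\supp\rho$, both sides of each inequality are infinite. Otherwise we restrict to this support, and all entropies below are finite. Set
\[
P:=(1-\zeta)\sigma-q\omega=q(M\sigma-\omega)\geq0,
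\qquad \rho_j:=q^j\rho+(1-q^j)\omega\quad(j\geq0).
\]
Because $\zeta\eta+P=(1-q)\omega$, for $j\geq1$ we have
\begin{align*}
\rho_j&=q\rho_{j-1}+\zeta\eta+P,\\
\sigma&=q\omega+\zeta\sigma+P .
\end{align*}
These are convex combinations of densities with the same weights $q,\zeta,\tr P$, and their last terms coincide. Joint convexity gives
\begin{equation}\label{eq:convex}
D(\rho_j\|\sigma)\leq qD(\rho_{j-1}\|\omega)+\zeta D(\eta\|\sigma).
\end{equation}
Let $\Delta:=D(\rho\|\sigma)-D(\rho\|\omega)$. By the definition of relative entropy,
\begin{equation}\label{eq:linear}
D(\rho_j\|\sigma)-D(\rho_j\|\omega)=\tr\rho_j(\ln\omega-\ln\sigma)
=q^j\Delta+(1-q^j)D(\omega\|\sigma)\geq q^j\Delta .
\end{equation}
Combining \eqref{eq:convex} and \eqref{eq:linear},
\[
\Delta\leq q^{-(j-1)}D(\rho_{j-1}\|\omega)-q^{-j}D(\rho_j\|\omega)+\zeta q^{-j}D(\eta\|\sigma).
\]
Sum over $j=1,\dots,N$. The first two terms telescope to at most $D(\rho\|\omega)$, which proves \eqref{eq:N}.

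Now take $N=\lceil q/(1-q)\rceil$. Then $1+1/N\leq1/q$ and $q^{-(N-1)}\leq e^{(N-1)(1-q)/q}<e$. The convex sequence $1,q^{-1},\dots,q^{-(N-1)}$ thus has mean at most $(1+e)/2<2$. Multiplying \eqref{eq:N} by $q$ gives \eqref{eq:compare}.
\end{proof}

\begin{cor}\label{cor:mult}
In Theorem \ref{thm:compare}, suppose also that $D(\eta\|\sigma)\leq D(\rho\|\sigma)$. Then
\[
D(\rho\|\omega)\geq\beta D(\rho\|\sigma).
\]
Furthermore $\beta\geq\beta_{c,\zeta}$, with strict inequality whenever $\beta_{c,\zeta}>0$.
\end{cor}
\begin{proof}
If $D(\rho\|\sigma)$ is infinite, so is $D(\rho\|\omega)$. Otherwise rearrange \eqref{eq:compare}.

To compare the constants, we may assume $\beta_{c,\zeta}>0$, so that $2\zeta g<1$. The elementary bounds $c\ln c-c+1\leq(c-1)\ln c\leq(c-1)^2/\sqrt c$ show that
\begin{equation}\label{eq:g}
g\geq\sqrt c .
\end{equation}
Hence $2\zeta(c-1)\leq2\zeta g^2<g$, and
\[
M(q-2\zeta)=1-3\zeta-2\zeta^2(c-1)>1-3\zeta-\zeta g>(1+\zeta)M\beta_{c,\zeta}>M\beta_{c,\zeta}.\qedhere
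\]
\end{proof}

\begin{rem}
At $c=2$, our bound is $\frac{1-\zeta}{1+\zeta}-2\zeta$, whereas \cite[Lemma 2.4]{GJLL} gives the smaller value $\frac{1-\zeta}{1+\zeta}-\frac{\zeta}{(1-\zeta)(2\ln2-1)}$. For the square of a channel satisfying detailed balance, Gao and Rouz\'e obtain an error quadratic in $\zeta$; see \cite[Section 5]{GR} and \cite[Remark 2.5]{GJLL}. We assume no such symmetry and do not claim that refinement.
\end{rem}

\section{Composing Conditional Expectations}\label{sec:combine}
The following Lemma and its iteration are from \cite[Section III]{L}. The Lemma is a consequence of the usual chain rule, and we include a direct proof.

Recall the block form of a predual conditional expectation $\F_*$ \cite[Eq.~(16)]{GR}. The Hilbert space decomposes as $\oplus_lA_l\otimes B_l$ with block projections $P_l$, and there are fixed densities $\tau_l$ on $B_l$ such that
\[
\F_*(\xi)=\oplus_l\,\xi^{A_l}\otimes\tau_l,\qquad \xi^{A_l}:=\tr_{B_l}(P_l\xi P_l).
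\]
This covers a general $\M$ as well: embed $\M$ in a full matrix algebra and precompose $\F$ with the trace-preserving conditional expectation onto $\M$.

\begin{lemma}\label{lem:step}
For all densities $\rho$ and $\xi$,
\[
D(\rho\|\F_*(\xi))\leq D(\rho\|\F_*(\rho))+D(\rho\|\xi).
\]
\end{lemma}
\begin{proof}
Assume the right side is finite, so that $\supp\rho\subseteq\supp\F_*(\rho)\subseteq\supp\F_*(\xi)$. On the support of $\F_*(\xi)$, its logarithm is $\oplus_l(\ln\xi^{A_l}\otimes\id+\id\otimes\ln\tau_l)$, and likewise for $\F_*(\rho)$. The terms containing $\tau_l$ cancel in the difference
\[
D(\rho\|\F_*(\xi))-D(\rho\|\F_*(\rho))=\sum_l\tr\rho^{A_l}(\ln\rho^{A_l}-\ln\xi^{A_l})
=D(\oplus_l\rho^{A_l}\|\oplus_l\xi^{A_l}).
\]
Data processing bounds this by $D(\rho\|\xi)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:qf}]
Tensoring with an identity map preserves every hypothesis, so auxiliary systems need no separate treatment. Let $\Psi:=\sum_s\mu(s)\E^s$. Then $\Psi\E=\E\Psi=\E$, and \eqref{eq:cp} says that
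\[
\Psi=(1-\zeta)\E+\zeta\Phi\quad\text{for a channel }\Phi\leq_{cp}c\,\E .
\]

We first show that $\E^2=\Phi\E=\E$. The densities fixed by $\Psi$ form a compact convex set $K$, which contains $\E(\rho)$ for every density $\rho$. Both $\E$ and $\Phi$ commute with $\Psi$, so they map $K$ into itself. If $\xi$ is an extreme point of $K$, the equation $\xi=(1-\zeta)\E(\xi)+\zeta\Phi(\xi)$ forces $\E(\xi)=\Phi(\xi)=\xi$. As $K$ is the convex hull of its extreme points, both maps fix $K$ pointwise. This proves the claim.

Starting from $D(\rho\|\rho)=0$ and applying Lemma \ref{lem:step} once for each factor of $\E^s$ gives
\[
D(\rho\|\E^s(\rho))\leq\sum_jk_{s,j}D(\rho\|\E_{j*}(\rho)).
\]
Average over $s$. By convexity, which extends to countable mixtures by lower semicontinuity, the left side of \eqref{eq:qf} is at least $D(\rho\|\Psi(\rho))$.

Finally, take $\sigma=\E(\rho)$ and $\eta=\Phi(\rho)$, so that $\eta\leq c\sigma$ and $\omega=\Psi(\rho)$. Since $\Phi(\sigma)=\sigma$, data processing gives $D(\eta\|\sigma)\leq D(\rho\|\sigma)$. Corollary \ref{cor:mult} completes the proof.
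\end{proof}

\section{Application to Finite, Regular Graphs}\label{sec:graphs}
Let $G$ be a simple, connected, undirected, $m$-regular graph on $n\geq2$ vertices with edge set $E$. Its normalized adjacency matrix $A$ has eigenvalues $1=\lambda_1>\lambda_2\geq\dots\geq\lambda_n\geq-1$. Put $\gamma=\max\{|\lambda_2|,|\lambda_n|\}$. As in \cite{L}, an edge $e=\{i,j\}$ acts on $n\times n$ matrices by the trace-preserving conditional expectation
\[
\E_e(\rho)=\tfrac12\tr(Q_e\rho)\,Q_e+(\id-Q_e)\rho(\id-Q_e),\qquad Q_e=|i\rangle\langle i|+|j\rangle\langle j| .
\]
Let $\E_G(\rho)=\tr(\rho)\id/n$ and $\LG(\rho)=\sum_{e\in E}(\rho-\E_e(\rho))$.

The next result contains \cite[Theorem I.8]{L}. Its proof converts a spectral gap into completely positive order, as in \cite{GR,GJLL}. A decay rate of this order also follows from \cite[Theorem 1.7]{GJLL}.

\begin{theorem}\label{thm:graph}
For $G$ as above, let
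\[
\alpha:=\frac{m(1-\lambda_2)}{4\ln(10n^2)} .
\]
Then $\alpha\geq\ln(1/\gamma)/(4\ln(10n^2))$. For all $t\geq0$ and all densities $\rho$, including those on extensions by an auxiliary system,
\[
\sum_{e\in E}D(\rho\|\E_e(\rho))\geq\alpha D(\rho\|\E_G(\rho)),
\qquad
D(e^{-t\LG}(\rho)\|\E_G(\rho))\leq e^{-\alpha t}D(\rho\|\E_G(\rho)).
\]
\end{theorem}
\begin{proof}
Testing $A$ on $|i\rangle-|j\rangle$ for an edge $\{i,j\}$ shows that $\lambda_n\leq-1/m$. Thus $\gamma\geq1/m$, and $\ln(1/\gamma)\leq(1-\gamma)/\gamma\leq m(1-\lambda_2)$.

Let $\delta=m(1-\lambda_2)/2$ and $T=\ln(10n^2)/\delta$. The series
\[
e^{-T\LG}=e^{-T|E|}\sum_{k\geq0}\frac{T^k}{k!}\Big(\sum_{e\in E}\E_e\Big)^k
\]
is an average of compositions in which each edge occurs $T$ times in expectation. On diagonal matrices, $\LG$ acts as $\frac m2(\id-A)$, which has spectral gap $\delta$. For $i\neq j$, it multiplies $|i\rangle\langle j|$ by the number of edges meeting $\{i,j\}$, which is at least $m\geq\delta$. Each row of the Hermitian matrix
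\[
\sum_{i,j}|i\rangle\langle j|\otimes(e^{-T\LG}-\E_G)(|i\rangle\langle j|)
\]
therefore has at most $n$ nonzero entries, each of modulus at most $e^{-T\delta}$. Its operator norm is at most $ne^{-T\delta}=1/(10n)$. The corresponding Choi matrix of $\E_G$ is $\id/n$, and a map is completely positive exactly when its Choi matrix is positive. Hence \eqref{eq:cp} holds with $\zeta=1/10$ and $c=2$. Here $\beta=34/55>1/2$ and $\alpha=1/(2T)$, so Theorem \ref{thm:qf} gives the first entropy inequality.

The passage to decay is standard. By continuity we may take $\rho$ invertible. Write $\rho_t=e^{-t\LG}(\rho)$ and $\sigma=\E_G(\rho)=\E_G(\rho_t)$. Both $\ln\sigma$ and $\ln\E_e(\rho_t)$ lie in the range of $\E_e$, which is trace-orthogonal to $\rho_t-\E_e(\rho_t)$. So
\begin{align*}
-\frac{d}{dt}D(\rho_t\|\sigma)&=\sum_{e\in E}\tr(\rho_t-\E_e(\rho_t))(\ln\rho_t-\ln\sigma)\\
&=\sum_{e\in E}\big(D(\rho_t\|\E_e(\rho_t))+D(\E_e(\rho_t)\|\rho_t)\big)\geq\alpha D(\rho_t\|\sigma).
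\end{align*}
Integrating gives the second inequality.
\end{proof}

\section{Conclusions and Outlook}\label{sec:conclusions}
Under the order condition \eqref{eq:cp}, quasi-factorization follows from the same basic tools as strong subadditivity: the chain rule, convexity and data processing. We have not determined the optimal constant in Theorem \ref{thm:qf}. The value of $N$ leading to \eqref{eq:compare} was chosen for simplicity, and one may instead optimize \eqref{eq:N} for given $c$ and $\zeta$. Since the comparison rests only on \eqref{eq:convex} and \eqref{eq:linear}, it may also be useful beyond finite dimensions, which we have not treated here.

\begin{thebibliography}{99}
\bibitem{LR} E.~H. Lieb and M.~B. Ruskai, Proof of the strong subadditivity of quantum-mechanical entropy, \emph{J. Math. Phys.} \textbf{14}, 1938 (1973).
\bibitem{Petz} D. Petz, On certain properties of the relative entropy of states of operator algebras, \emph{Math. Z.} \textbf{206}, 351 (1991).
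\bibitem{Cesi} F. Cesi, Quasi-factorization of the entropy and logarithmic Sobolev inequalities for Gibbs random fields, \emph{Probab. Theory Relat. Fields} \textbf{120}, 569 (2001).
\bibitem{BCR} I. Bardet, \'A. Capel and C. Rouz\'e, Approximate tensorization of the relative entropy for noncommuting conditional expectations, \emph{Ann. Henri Poincar\'e} \textbf{23}, 101 (2022), arXiv:2001.07981.
\bibitem{GR} L. Gao and C. Rouz\'e, Complete entropic inequalities for quantum Markov chains, \emph{Arch. Ration. Mech. Anal.} \textbf{245}, 183 (2022). Numbering follows arXiv:2102.04146.
\bibitem{L} N. LaRacuente, Quasi-factorization and multiplicative comparison of subalgebra-relative entropy, \emph{J. Math. Phys.} \textbf{63}, 122203 (2022), arXiv:1912.00983.
\bibitem{LC} A. Lucia and \'A. Capel, Quantum conditional relative entropy and quasi-factorization, arXiv:2611.27769 (2026).
\bibitem{GW} L. Gao and L. Wang, Quantum entropy contraction and factorization from hypercontractivity, arXiv:2609.20753 (2026).
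\bibitem{GJLL} L. Gao, M. Junge, N. LaRacuente and H. Li, Complete positivity order and relative entropy decay, \emph{Forum Math. Sigma} (2025). Numbering follows the version of arXiv:2209.11684 titled \emph{Complete order and relative entropy decay rates}.
\bibitem{Lin74} G. Lindblad, Expectations and entropy inequalities for finite quantum systems, \emph{Commun. Math. Phys.} \textbf{39}, 111 (1974).
\bibitem{Lin75} G. Lindblad, Completely positive maps and entropy inequalities, \emph{Commun. Math. Phys.} \textbf{40}, 147 (1975).
\bibitem{Donald} M.~J. Donald, Further results on the relative entropy, \emph{Math. Proc. Cambridge Philos. Soc.} \textbf{101}, 363 (1987).
\bibitem{AF} R. Alicki and M. Fannes, Continuity of quantum conditional information, \emph{J. Phys. A} \textbf{37}, L55 (2004).
\bibitem{Winter} A. Winter, Tight uniform continuity bounds for quantum entropies: conditional entropy, relative entropy distance and energy constraints, \emph{Commun. Math. Phys.} \textbf{347}, 291 (2016).
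\end{thebibliography}

\appendix
\section{Proofs of the Triangle-like Inequalities}\label{sec:app}
Nothing above depends on this Appendix. The hypothesis $(1-\zeta)\sigma\leq\omega\leq M\sigma$ of \cite[Theorem I.3]{L} says exactly that $\eta=(\omega-(1-\zeta)\sigma)/\zeta$ is a density with $\eta\leq c\sigma$. That theorem is therefore the following statement.

\begin{prop}
In the setting of Theorem \ref{thm:compare}, assume $\supp\rho\subseteq\supp\sigma$. Then
\begin{align}
(1-\zeta)^2D(\rho\|\sigma)&\leq(1+\zeta)\big(MD(\rho\|\omega)+\zeta cD(\rho\|\eta)\big),\label{eq:tri1}\\
(1-4\zeta-\zeta^2)D(\rho\|\sigma)&\leq(1+\zeta)\big(MD(\rho\|\omega)+2\zeta gD(\eta\|\sigma)\big).\label{eq:tri2}
\end{align}
\end{prop}
Only \eqref{eq:tri2} is used for quasi-factorization in \cite{L}, and it follows from Theorem \ref{thm:compare}. For \eqref{eq:tri1} we give a separate reduction to a scalar inequality.

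\begin{proof}[Proof of \eqref{eq:tri2}]
Write $x=D(\rho\|\sigma)$, $y=D(\rho\|\omega)$ and $z=D(\eta\|\sigma)$. It suffices to prove $(1-4\zeta)x\leq My+2\zeta gz$ for $\zeta<1/4$. Let $\kappa=(1-4\zeta)/q$, so that $\kappa\leq(1-3\zeta)M$. If $\kappa\leq g$, multiply \eqref{eq:compare} by $\kappa$ to conclude.

Otherwise \eqref{eq:g} gives $\sqrt c<\kappa\leq(1-3\zeta)M\leq1+(c-1)/12$. This forces $\sqrt c>11$, and hence $M>11$. We now pass from $\sigma$ to $\omega$ in two steps. Choose $\zeta_1\in(0,\zeta)$ with $(1-\zeta_1)/M_1=\sqrt q$, where $M_1=1+\zeta_1(c-1)$. Put $\omega'=(1-\zeta_1)\sigma+\zeta_1\eta$ and $\zeta_2=(\zeta-\zeta_1)/(1-\zeta_1)$. Then
\[
\omega=(1-\zeta_2)\omega'+\zeta_2\eta,\qquad \eta\leq\frac{c}{M_1}\omega',\qquad
\frac{1-\zeta_2}{1+\zeta_2(c/M_1-1)}=\frac{(1-\zeta)M_1}{(1-\zeta_1)M}=\sqrt q .
\]
Convexity gives $D(\eta\|\omega')\leq(1-\zeta_1)z$. Applying \eqref{eq:N} with $N=1$ to each step,
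\[
x\leq2D(\rho\|\omega')+\zeta_1q^{-1/2}z\leq4y+(2\zeta-\zeta_1)q^{-1/2}z .
\]
Multiply by $1-4\zeta$, and use $4\leq M$ and $(1-4\zeta)q^{-1/2}\leq\sqrt M\leq\sqrt c\leq g$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:tri1}]
We may assume $D(\rho\|\eta)<\infty$. Let $\omega_u=(1-u)\sigma+u\eta$. Give the points $u=0,\zeta,1$ the weights
\[
a_0=-(1-\zeta)^2,\qquad a_\zeta=(1+\zeta)M,\qquad a_1=\zeta(1+\zeta)c .
\]
We must show that $\sum_ua_uD(\rho\|\omega_u)\geq0$. The total weight $a=\sum_ua_u$ is positive, and the mean $s=\sum_uua_u/a$ lies in $(0,1)$ because $(1-\zeta)a_\zeta+a_0>0$. For $-1<v\leq c-1$, expanding about $u=s$ gives the identity
\[
\sum_u\frac{a_u}{1+uv}-\frac{a}{1+sv}=\frac{v^2}{(1+sv)^2}\sum_u\frac{a_u(u-s)^2}{1+uv}.
\]
As $1+\zeta v\leq M$ and $1+v\leq c$, the last sum is at least
\[
(1+\zeta)\big((s-\zeta)^2+\zeta(1-s)^2\big)-(1-\zeta)^2s^2=\zeta(2s-1-\zeta)^2\geq0 .
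\]
For $r>0$, put $R=(\sigma+r)^{-1/2}$ and $V=R(\eta-\sigma)R$. The spectrum of $V$ lies in $(-1,c-1]$, and $(\omega_u+r)^{-1}=R(\id+uV)^{-1}R$. Therefore
\[
\sum_ua_u(\omega_u+r)^{-1}\geq a(\omega_s+r)^{-1}.
\]
Since $D(\rho\|\xi)=\int_0^\infty\tr\rho\big((\xi+r)^{-1}-(\rho+r)^{-1}\big)\,dr$ whenever $\supp\rho\subseteq\supp\xi$, we conclude that $\sum_ua_uD(\rho\|\omega_u)\geq aD(\rho\|\omega_s)\geq0$.
\end{proof}

\end{document}
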